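# The Price of Accuracy Parity with Conditionally Invariant Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning the conditional distributions of a representation across groups does not remove accuracy disparity in regression, because the groups may still have different label distributions. We ask how much error it costs to remove the remaining disparity. We first prove that the worst-case cost for two groups equals the smallest maximal risk of a predictor whose risk is nearly constant in the label. We then show that, for every one-parameter exponential family of features, the limit of this cost as the tolerance vanishes does not depend on the range of the labels. Under Gaussian noise the limit is the full noise variance, however short the label interval. For Poisson counts it is infinite. For a test whose items have distinct difficulties, it is the same as for a test with one item. Finally, we determine the rate at which the cost approaches its limit in the Gaussian and Poisson models, with sharp constants.

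## 1 Introduction

Prediction systems are often more accurate for some demographic groups than for others (Chen et al., 2018; Khani and Liang, 2020). *Accuracy parity* asks that a regressor have the same mean squared error in every group. Chi, Tian, Gordon and Zhao (2021) trace its failure to two sources: the groups differ in the distribution of the label $Y$, and in the distribution of the representation $Z$ given $Y$. Their algorithms target the second source. Once it is removed, and labels and predictions are bounded by $M$, their bound on the error gap becomes

$$\Delta_{\rm Err}(h)\le 8M^2\,d_{\rm TV}(\mathcal D_0(Y),\mathcal D_1(Y)).\tag{1}$$

They regard this term as fixed by the data. However, only the distance is fixed. The best coefficient in front of it depends on the predictor, and the learner can try to make it small. This leads to our question:

> After perfect conditional alignment, how much error does it cost to remove the label term?

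One might expect a cost of order at most $M^2$, the error of the constant predictor. In fact, for the standard noise models, a predictor that must satisfy exact parity gains nothing in the worst case from the labels being bounded.

**Our Contributions.** Let $V(\epsilon)$ be the error needed to bring the gap below $\epsilon$, for the worst pair of label distributions on a given interval.

- We show that $V(\epsilon)$ is exactly the error needed to replace $8M^2$ in (1) by a coefficient below $\epsilon$. In particular, two known groups are as costly as any number of unknown groups (Theorem 3.1).
- For one-parameter exponential families, $\lim_{\epsilon\downarrow0}V(\epsilon)$ is the same for every label interval. It is at least the minimax risk with *unrestricted* labels (Theorem 3.2). Section 4 computes it in four models.
- With $\ell=\log(1/\epsilon)/\log\log(1/\epsilon)$, we prove in Theorem 3.3 that

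$$\sigma^2-V(\epsilon)\sim\frac{\pi^2\sigma^2}{4\ell}\quad\text{(Gaussian)},\qquad V(\epsilon)\sim\ell\quad\text{(Poisson)}.$$

The lower bounds hold for all predictors, including randomized ones that know both label distributions.

## 2 Preliminaries

**Notation.** The sensitive attribute is $A\in\{0,1\}$. The label lies in a compact interval $J$ of positive length and has law $P_a=\mathcal D_a(Y)$ in group $a$. The representation $Z$ takes values in a Euclidean space. We write $\operatorname{osc}u=\sup_Ju-\inf_Ju$. A signed measure $\Lambda$ has negative part $\Lambda^-$ and total variation norm $\|\Lambda\|$. Throughout, alignment is perfect.

**Assumption 2.1.** Given $Y=y$, the representation has the same law $K_y$ in both groups, and $y\mapsto K_y$ is continuous in total variation.

**Problem Setup.** A predictor $h$ maps $Z$ and independent randomness to a real number $\widehat Y$. It does not observe $A$. Any further encoding of $Z$ counts as part of $h$. We call $h$ *bounded* if $|\widehat Y|$ is bounded by a constant. Its risk function, group errors and error gap are

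$$r_h(y)=\mathbb E_y(\widehat Y-y)^2,\qquad {\rm Err}_a(h)=\int r_h\,dP_a,\qquad \Delta_{\rm Err}(h)=|{\rm Err}_0(h)-{\rm Err}_1(h)|.$$

Thus $\Delta_{\rm Err}(h)\le(\operatorname{osc}r_h)\,d_{\rm TV}(P_0,P_1)$. Point masses show that $\operatorname{osc}r_h$ is the best coefficient in (1).

**Definition 2.1.** For $\epsilon>0$, a predictor is *$\epsilon$-fair* for $(P_0,P_1)$ if both errors are finite and $\Delta_{\rm Err}(h)<\epsilon$. It is *$0$-fair* if they are finite and equal.

**Definition 2.2.** With $\inf\emptyset=\infty$, the *price of parity* is

$$V_J(\epsilon)=\sup_{P_0,P_1}\ \inf\Big\{\max_a{\rm Err}_a(h):\ h\text{ is $\epsilon$-fair for }(P_0,P_1)\Big\}.$$

The predictor is chosen after the pair. For any group proportions, the overall error of an $\epsilon$-fair predictor is within $\epsilon$ of this maximum. Since $V_J$ is nonincreasing, the limit $V_J(0+)$ exists and is at most $V_J(0)$.

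Unlike Chi et al., we do not confine predictions to $[-M,M]$, which makes our lower bounds stronger. Under their restriction errors are at most $4M^2$, so $V_J(\epsilon)>4M^2$ means that some pair has no $\epsilon$-fair predictor at all. When every $K_y$ is atomless, deterministic predictors give the same $V_J$ (Appendix A.2).

## 3 Main Results

We first reduce the two-group problem to one about a single risk function. We then study its limit for exponential families, and finally its dependence on the tolerance. All proofs are in Appendix A.

### 3.1 Two Groups and Nearly Constant Risk

A simple pair shows that even a modest reduction of the gap can be expensive.

**Proposition 3.1.** *Let $K_y=N(y,\sigma^2)$ and $0<M\le\sigma$. Let $P_0$ be uniform on $\{-M,M\}$ and $P_1=\delta_0$. If $h$ has finite errors and $\Delta_{\rm Err}(h)\le tM^2$ with $0\le t<1$, then ${\rm Err}_1(h)\ge(1-t)^2\sigma^2/6$.*

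The constant predictor $0$ has errors $M^2$ and $0$. Halving its gap therefore forces an error of at least $\sigma^2/24$, however small $M$ is. The next theorem describes the worst pair for any representation.

**Theorem 3.1.** *Under Assumption 2.1, the following hold for every $\epsilon>0$.*

*(a) $V_J(\epsilon)=\inf\{\sup_Jr_h:\operatorname{osc}r_h<\epsilon\}$. The infimum may be restricted to bounded predictors.*

*(b) For every finite $c\le V_J(\epsilon)$ and every $\tau\in(0,1]$, there is a pair with $d_{\rm TV}(P_0,P_1)\le\tau$ for which every $\tau\epsilon$-fair predictor has ${\rm Err}_0(h)\ge c$.*

*(c) If $V_J(\epsilon)<\infty$, there is a signed measure $\Lambda$ on $J$ with $\Lambda(J)=1$ such that, whenever $r_h$ is bounded on $J$,*

$$\int r_h\,d\Lambda\ \ge\ V_J(\epsilon)+\epsilon\,\Lambda^-(J).\tag{2}$$

**Remark.** A predictor in (a) is $\epsilon$-fair for all label distributions simultaneously, so additional groups do not raise the price. By (b), the worst-case cost of exact parity remains at least $V_J(0+)$ when the two label distributions are required to be arbitrarily close.

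**Game-Theoretic Interpretation.** In ordinary minimax estimation, Nature plays a prior on $J$. A parity constraint lets Nature play a *signed* prior, at a fee of $\epsilon$ per unit of negative mass. The positive and negative parts, once normalized, are the two groups. A signed prior on a short interval can produce nearly the same feature distribution as a true prior on a long one. The remaining results measure how far this imitation goes.

### 3.2 The Limiting Price Does Not Depend on the Label Range

Let $Z$ be real, with density $e^{\theta z-\kappa(\theta)}$ with respect to a measure $\nu$. Let $\Theta$ be the interior of $\{\kappa<\infty\}$. Suppose that the label is $y=\psi(\theta)$, where $\psi$ is real analytic and strictly increasing on $\Theta$. The main example is the mean of $Z$. Vector features with sufficient statistic $Z$ are also covered, since a randomized predictor can simulate them from $Z$.

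**Theorem 3.2.** *The limit $V_J(0+)\in[0,\infty]$ is the same for all compact intervals $J\subset\psi(\Theta)$ of positive length. Moreover,*

$$V_J(0+)\ \ge\ \inf_h\ \sup_{y\in\psi(\Theta)}r_h(y).$$

**Remark.** The conclusion fails for general additive noise. Let $Z-Y$ have the Laplace density $e^{-|x|}/2$, and let $J=[-M,M]$. Put $v(z)=(M^2+2M+2-z^2)\mathbf 1\{|z|\le M\}$. Integration gives $\mathbb E_yv(Z)=M^2+2M-y^2$ on $J$. The predictor $\pm\sqrt{v(Z)}$, with a fair random sign, therefore has constant risk $M^2+2M$. The price is at least the minimax risk on $J$, so it is positive, but it tends to zero with $M$.

### 3.3 Sharp Rates for Approximate Parity

**Theorem 3.3.** *Fix $J$ and let $\epsilon\downarrow0$.*

*(a) If $K_y=N(y,\sigma^2)$ with $\sigma$ fixed, then*

$$V_J(\epsilon)=\sigma^2\left(1-\Big(\frac{\pi^2}4+o(1)\Big)\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right).$$

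*(b) If $K_y={\rm Poisson}(y)$ and $J\subset(0,\infty)$, then*

$$V_J(\epsilon)=(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

**Geometric Interpretation.** Without a parity constraint, the Gaussian minimax risk on an interval of half-length $\sigma L$ is $\sigma^2(1-\pi^2/L^2+o(L^{-2}))$ (Bickel, 1981). To second order, then, parity at tolerance $\epsilon$ stretches every label interval to half-length $2\sigma\sqrt\ell$. In the Poisson model, the learner pays as though the label could be as large as $\ell$. In both models $J$ affects only the $o(1)$ term.

## 4 Examples

Besides Gaussian and Poisson features, we consider scores in the Rasch model of educational testing. A person of ability $\theta$ answers $n$ items independently, and succeeds on item $i$ with probability $1/(1+e^{b_i-\theta})$. The representation $Z$ is the number of correct answers. The label is the expected fraction correct, $y=\mathbb E_\theta Z/n$. Assumption 2.1 holds when the difficulties $b_i$ are the same for both groups.

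**Corollary 4.1.** *For every compact interval $J$ of positive length in the parameter range, $V_J(0)=V_J(0+)$ has the value below.*

| Representation | Error achievable without parity | Price of exact parity |
|---|---|---|
| $N(y,\sigma^2)$ | at most $\lvert J\rvert^2/4$ | $\sigma^2$ |
| ${\rm Poisson}(y)$ | at most $\lvert J\rvert^2/4$ | $\infty$ |
| $n$ items of equal difficulty | at most $1/(4n)$ | $1/(4(1+\sqrt n)^2)$ |
| $n$ items of pairwise distinct difficulties | at most $1/(4n)$ | $1/16$ |

In the last row, a worst-case optimal predictor reads one randomly chosen answer. It outputs $3/4$ if that answer is correct and $1/4$ otherwise. Lengthening the test does not help. The last two rows also show that, for $n\ge2$, the price of exact parity is discontinuous in the difficulties.

## 5 Related Work

**Algorithmic Fairness.** It is known that equalizing errors can harm both groups (Martinez et al., 2020). Liang et al. (2024) characterize when this happens along the fairness–accuracy frontier of a fixed population with binary decisions. Their work is the closest in spirit to Theorem 3.1, and it too uses convexity of the attainable errors. Pinzón et al. (2022) construct populations in which equal opportunity forces trivial accuracy. We instead fix a feature distribution that treats the groups identically and determine the size of the loss, which can exceed the error of a trivial predictor by an arbitrary factor.

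**Fair Regression and Representation.** Conditional alignment as a route to accuracy parity is due to Zhao et al. (2020) in classification and Chi et al. (2021) in regression. Khani and Liang (2020) show that feature noise common to both groups creates loss discrepancy for linear regression. Our lower bounds apply to every predictor. Agarwal et al. (2019) bound each group's loss from above, and Chzhen and Schreuder (2020) give a predictor with equal group risks and demographic parity. Elzayn and Goldin (2026) relate calibration and conditional balance to accuracy. To our knowledge, the price in Definition 2.2 has not been determined before.

**Minimax Estimation.** Constant-risk rules are a classical way to prove minimaxity (Hodges and Lehmann, 1950), and Theorem 3.1 adapts the separation argument behind least favorable priors. Marchand and Strawderman (2012) use group invariance to identify parameter restrictions that leave the minimax risk unchanged. As they note, restricting a location parameter with known scale to a compact interval lowers that risk. Theorem 3.2 shows that parity cancels this gain.

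Our Gaussian proof applies the Fisher information method of Brown (1971), Levit (1980) and Bickel (1981) to signed priors. It includes an elementary case of the restricted range inequalities of Mhaskar and Saff (1984). Duality combined with analytic continuation is familiar from functional estimation (Polyanskiy and Wu, 2019).

## 6 Conclusion

After conditional alignment, removing the remaining disparity costs as much, in the worst case, as making the risk constant in the label. In one-parameter exponential families, this forfeits all the benefit of bounded labels. Our results concern population errors and worst-case label distributions, and a particular pair may be much cheaper. The Poisson rate also shows the value of a positive tolerance: the price diverges, but more slowly than $\log(1/\epsilon)$. We have not determined the rate for the Rasch model.

# Appendix

## A Missing Proofs

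For a predictor, write $m(z)=\mathbb E[\widehat Y\mid Z=z]$ and $s(z)=\mathbb E[\widehat Y^2\mid Z=z]\ge m(z)^2$. In a predictor, $\pm$ denotes an independent fair sign. Thus $m\pm\sqrt v$ has risk $r_m(y)+\mathbb E_yv(Z)$.

### A.1 Proof of Proposition 3.1

Rescale so that $\sigma=1$ and $M\le1$. Let $\mathbb E$ denote expectation under $Z\sim N(0,1)$, and put $x={\rm Err}_1(h)=\mathbb Es(Z)$. A change of measure gives

$${\rm Err}_0(h)=e^{-M^2/2}\,\mathbb E[s(Z)\cosh MZ]-2Me^{-M^2/2}\,\mathbb E[m(Z)\sinh MZ]+M^2.$$

The first term is at least $(1-M^2/2)x$. Also $e^{-M^2}\mathbb E\sinh^2MZ=\sinh M^2\le1.21M^2$. By Cauchy–Schwarz,

$$tM^2\ge{\rm Err}_0(h)-{\rm Err}_1(h)\ge M^2\big(1-x/2-2.2\sqrt x\big).$$

If $x>1/6$, the claim holds. Otherwise $1-t\le x/2+2.2\sqrt x\le2.41\sqrt x\le\sqrt{6x}$. ∎

### A.2 Proof of Theorem 3.1

Let $U$ be the infimum in (a), and let $U_b$ be its restriction to bounded predictors. Clearly $V_J(\epsilon)\le U\le U_b$.

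Fix a finite $c\le U_b$. By Assumption 2.1, the risk functions of bounded predictors form a subset $\mathcal R$ of $C(J)$. It is convex, because predictors can be mixed. It is disjoint from the nonempty open convex set

$$\mathcal T=\{u\in C(J):\max u<c,\ \operatorname{osc}u<\epsilon\}.$$

By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\Lambda$ with $\sup_{\mathcal T}\int u\,d\Lambda\le\inf_{\mathcal R}\int r\,d\Lambda$. Write its Jordan decomposition as $\lambda_0P_0-\lambda_1P_1$, with probability measures $P_0,P_1$. Since $\mathcal T$ contains all constants below $c$, we have $\lambda_0\ge\lambda_1$.

The set $\mathcal T$ contains $c-\epsilon/2+w$ whenever $\|w\|_\infty<\epsilon/2$. Taking the supremum over such $w$ gives, for bounded $h$,

$$(\lambda_0-\lambda_1){\rm Err}_0(h)+\lambda_1\big({\rm Err}_0(h)-{\rm Err}_1(h)\big)\ \ge\ (\lambda_0-\lambda_1)c+\lambda_1\epsilon.\tag{3}$$

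If $\widehat Y$ is clipped to $[-B,B]\supset J$, its loss increases to the original loss as $B\to\infty$. Hence (3) holds for every $h$ with finite errors.

The numbers $\lambda_0-\lambda_1$ and $\lambda_1$ are nonnegative and not both zero. So (3) shows that no $\epsilon$-fair predictor for this pair has ${\rm Err}_0(h)<c$. Therefore $V_J(\epsilon)\ge c$, which proves (a).

For (b), replace $P_1$ by $(1-\tau)P_0+\tau P_1$. This leaves ${\rm Err}_0$ unchanged and multiplies the gap by $\tau$.

For (c), take $c=V_J(\epsilon)<\infty$. An $\epsilon$-fair predictor exists, so (3) rules out $\lambda_0=\lambda_1$. Dividing by $\lambda_0-\lambda_1$ gives (2). ∎

**Removing randomization.** We follow Dvoretzky et al. (1951). Suppose that each $K_y$ is atomless and that $h$ has finite errors. Put $v=s-m^2$. The signed measures

$$\mu_a(E)=\int\mathbb E_y\big[\sqrt{v(Z)}\,(m(Z)-y)\,\mathbf 1_E(Z)\big]P_a(dy)$$

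are finite and atomless. By Lyapunov's convexity theorem, some set $E$ satisfies $\mu_a(E)=\mu_a(E^c)$ for both $a$. The deterministic predictor $m+(\mathbf 1_E-\mathbf 1_{E^c})\sqrt v$ then has the same two errors as $h$.

### A.3 Proof of Theorem 3.2

Write $\mathcal L\mu(\theta)=\int e^{\theta z}\mu(dz)$. We use Landau's theorem (Widder, 1941, Ch. II, §5): the Laplace transform of a positive measure has no holomorphic extension to a neighborhood of a finite endpoint of its interval of convergence. This two-sided form follows from the one-sided form by splitting the measure at $0$.

**Lemma A.1.** *If $c=V_J(0+)<\infty$, there are a function $m$ and a positive measure $W$, carried by the support of $\nu$, such that*

$$r_m(\psi(\theta))+e^{-\kappa(\theta)}\mathcal LW(\theta)=c\qquad\text{for all }\theta\in\Theta.\tag{4}$$

*Proof.* Write $J=\psi([\alpha,\beta])$ and $w(z)=e^{\alpha z}+e^{\beta z}$. By Theorem 3.1(a), there are bounded predictors whose risks tend to $c$ uniformly on $J$. Let $m_n,s_n$ be their conditional moments. Since $\widehat Y^2\le2(\widehat Y-y)^2+2y^2$, the integrals $\int s_nw\,d\nu$ are bounded.

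Pass to a subsequence along which $m_n\to m$ weakly in $L^2(w\nu)$, and $s_nw\nu\to wS$ against functions in $C_0(\mathbb R)$. Here $S$ is a positive measure carried by the support of $\nu$. For continuous compactly supported $\chi\ge0$,

$$\int\chi m^2\,d\nu\le\liminf\int\chi m_n^2\,d\nu\le\int\chi\,dS.$$

Thus $W=S-m^2\nu\ge0$.

For $\theta\in(\alpha,\beta)$, the function $e^{\theta z}/w(z)$ lies in $C_0(\mathbb R)$ and in $L^2(w\nu)$. Taking limits in the risks gives

$$\mathcal LS(\theta)=2\psi(\theta)\,\mathcal L(m\nu)(\theta)+\big(c-\psi(\theta)^2\big)e^{\kappa(\theta)}.\tag{5}$$

Let $\beta^*=\sup\{\theta:\mathcal LS(\theta)<\infty\}\ge\beta$, and suppose that $\beta^*\in\Theta$. Choose $\theta'\in\Theta$ above $\beta^*$. Then choose $\theta\in(\alpha,\beta^*)$ with $\bar\theta=(\theta+\theta')/2>\beta^*$. By Cauchy–Schwarz,

$$\Big(\int|m|e^{\bar\theta z}d\nu\Big)^2\le\mathcal LS(\theta)\,e^{\kappa(\theta')}<\infty.$$

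The right side of (5) is therefore real analytic on $(\alpha,\bar\theta)$. By the identity theorem it equals $\mathcal LS$ on $(\alpha,\beta^*)$. This extends $\mathcal LS$ across $\beta^*$, contradicting Landau's theorem.

The lower endpoint is treated in the same way. Hence $\mathcal LS$ and $\mathcal L(|m|\nu)$ are finite on $\Theta$, and (5) holds there by analyticity. This is (4). ∎

*Proof of the theorem.* Suppose that $c=V_J(0+)$ is finite. By (4), $r_m\le c$ on $\psi(\Theta)$, which proves the minimax bound.

Now let $J'$ be another interval. For $\eta>0$, consider the partition of unity $\chi_i(z)=(1-|z/\eta-i|)_+$, $i\in\mathbb Z$, and define

$$v=\sum_i\frac{\int\chi_i\,dW}{\int\chi_i\,d\nu}\,\chi_i.$$

If a denominator vanishes, so does its numerator, and we omit that term. Each $\chi_i$ is supported on an interval of length $2\eta$, so

$$e^{-2\eta|\theta|}\mathcal LW(\theta)\le\mathcal L(v\nu)(\theta)\le e^{2\eta|\theta|}\mathcal LW(\theta).$$

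By (4), the risk of $m\pm\sqrt v$ tends to $c$ uniformly on $J'$ as $\eta\to0$. Hence $V_{J'}(0+)\le V_J(0+)$. This inequality and the minimax bound are trivial when $V_J(0+)=\infty$. Exchanging $J$ and $J'$ completes the proof. ∎

### A.4 Proof of Theorem 3.3

Fix $\delta\in(0,1/4)$. Each argument lets $\epsilon\to0$ first and $\delta\to0$ afterwards. Since $\ell\log\ell\sim\log(1/\epsilon)$, for fixed $\gamma,C>0$ we have

$$k\sim\gamma\ell\quad\Longrightarrow\quad C^kk!=\epsilon^{-\gamma+o(1)}\quad\text{and}\quad(C\ell)^k=\epsilon^{-\gamma+o(1)}.\tag{6}$$

**Lemma A.2.** *For each $R>0$ there is $\rho=\rho(R,\delta)\in(0,1]$ with the following property. Let $y_0$ be real and $F$ entire. Suppose that $|F|\le C$ on the disk $|y-y_0|\le R$, and $|F|\le\eta\le C$ on its real diameter. Then*

$$|F^{(j)}(y_0)|\le j!\,\rho^{-j}C^\delta\eta^{1-\delta}\qquad(j\ge0).$$

*Proof.* In either half-disk, the harmonic measure of the diameter tends to $1$ at $y_0$. It is therefore at least $1-\delta$ within some distance $\rho$ of $y_0$. There, subharmonicity of $\log|F|$ gives $|F|\le C^\delta\eta^{1-\delta}$. Apply Cauchy's estimate. ∎

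Let $\phi$ be the standard normal density, and define the Hermite polynomials by $e^{yz-y^2/2}=\sum_jH_j(z)y^j/j!$. The polynomials $e_j=H_j/\sqrt{j!}$ are orthonormal in $L^2(\phi)$ and satisfy

$$e_j'=\sqrt j\,e_{j-1},\qquad ze_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}.$$

**Lemma A.3.** *For even $d\ge0$, there is a real polynomial $q$ of degree $d$ such that $u=q\sqrt\phi$ satisfies $\int u^2=1$ and $4\int(u')^2\le\pi^2/(4(d+2))$.*

*Proof.* Put $n=d+2$. The function $U=H_ne^{-z^2/4}$ solves $U''+(n+\frac12-\frac{z^2}4)U=0$. The coefficient exceeds $n$ on $|z|\le\pi/(2\sqrt n)$. Sturm comparison with $\cos(\sqrt n z)$ gives a zero $\xi$ of $H_n$ in this interval. As $n$ is even, $\xi\ne0$ and $-\xi$ is also a zero.

Let $p=\sum_ja_je_{2j}$ be the even polynomial $H_n/(z^2-\xi^2)$, normalized in $L^2(\phi)$. It is orthogonal to $H_n$, so $\int z^2p^2\phi=\xi^2$. Set $q=\sum_j(-1)^ja_je_{2j}$. Both $zp$ and $2q'-zq$ are odd, and in each the coefficient of $e_{2j+1}$ is $\sqrt{2j+1}\,a_j+\sqrt{2j+2}\,a_{j+1}$ up to sign. Hence

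$$4\int(u')^2=\int(2q'-zq)^2\phi=\xi^2\le\frac{\pi^2}{4n}.\qquad∎$$

For part (a), translate and rescale so that $\sigma=1$ and $J=[-M,M]$. This changes $\ell$ by a factor $1+o(1)$. The predictor $Z$ shows that $V_J(\epsilon)\le1$.

**Gaussian lower bound.** By Theorem 3.1(a), it suffices to consider a bounded predictor whose risk $r$ has $\operatorname{osc}r<\epsilon$ and $\sup_Jr\le2$. The formula

$$r(y)=\int\big(s(z)-2ym(z)+y^2\big)\phi(z-y)\,dz$$

defines an entire function. For $y=x+it$ we have $|\phi(z-y)|=e^{t^2/2}\phi(z-x)$ and $|\widehat Y-y|^2=(\widehat Y-x)^2+t^2$. Hence $|r(y)|\le e^{M^2/2}(2+M^2)$ for $|y|\le M$. Lemma A.2, applied to $r-r(0)$, gives

$$|r^{(j)}(0)|\le Cj!\,\rho^{-j}\epsilon^{1-\delta}\qquad(j\ge1),\tag{7}$$

where $C$ and $\rho$ depend only on $M$ and $\delta$.

Choose an even $d\sim(1-2\delta)\ell$, and take $q,u$ from Lemma A.3. Expand $q^2=\sum_{j\le2d}c_jH_j$, so that $c_0=1$. Gaussian hypercontractivity states that $\|q\|_{L^4(\phi)}\le3^{d/2}\|q\|_{L^2(\phi)}$ for polynomials of degree at most $d$ (Janson, 1997, Ch. 5). It gives $|c_j|\le3^d/\sqrt{j!}$.

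Define the functional $DF=\sum_jc_jF^{(j)}(0)$. By (6), (7) and $\sqrt{(2d)!}\le2^dd!$,

$$|Dr-r(0)|\le2Cd\,(6/\rho^2)^d\,d!\,\epsilon^{1-\delta}=\epsilon^{\delta+o(1)}.\tag{8}$$

To bound $Dr$ from below, put $g(z)=m(z)-z$ and $w(z)=\mathbb E[(\widehat Y-z)^2\mid Z=z]\ge g(z)^2$. Then

$$r(y)=1+\int\big[w(z)\phi(z-y)-2g(z)\,\partial_z\phi(z-y)\big]dz.$$

The functions $g,w$ grow at most polynomially, so we may apply $D$ under the integral. Since $D[\phi(z-\cdot)]=q(z)^2\phi(z)=u(z)^2$,

$$Dr=1+\int(wu^2-4guu')\ \ge\ 1+\int(gu-2u')^2-4\int(u')^2\ \ge\ 1-\frac{\pi^2}{4(d+2)}.$$

Together with (8), this gives

$$V_J(\epsilon)\ge1-\frac{\pi^2+o(1)}{4(1-2\delta)\ell}.$$

**Gaussian upper bound.** Take $\Lambda$ from Theorem 3.1(c). Applying (2) to the predictor $Z$ gives $\Lambda^-(J)\le1/\epsilon$, so $\|\Lambda\|\le1+2/\epsilon$.

Let $f(z)=\int\phi(z-y)\Lambda(dy)$, which has integral $1$. The predictor $Z\pm\sqrt t\,\mathbf 1_E(Z)$ has $\int r\,d\Lambda=1+t\int_Ef$. By (2), this is nonnegative for all $t>0$ and all Borel sets $E$. Hence $f$ is a probability density. We now locate its mass.

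Let $\mu_i=\int y^i\,d\Lambda$, so that $f/\phi=\sum_i\mu_iH_i/i!$ in $L^2(\phi)$. Put $k=\lceil(2+\delta)\ell\rceil$ and $f_k=\phi\sum_{i\le k}\mu_iH_i/i!$. By Cauchy–Schwarz and (6),

$$\|f-f_k\|_1^2\le\|\Lambda\|^2\sum_{i>k}\frac{M^{2i}}{i!}\le\epsilon^{\delta+o(1)}.\tag{9}$$

In particular, $\|f_k\|_1\le2$ for small $\epsilon$.

Let $E_k\subset L^2(\mathbb R)$ consist of the polynomials of degree at most $k$ multiplied by $e^{-z^2/2}$. It is spanned by the first $k+1$ orthonormal Hermite functions. In that basis, multiplication by $z$ and differentiation are each a sum of two weighted shifts, with weights of size at most $\sqrt{(k+1)/2}$. Both therefore map $E_k$ to $E_{k+1}$ with norm at most $\sqrt{2(k+1)}$.

Combine this with $\|f_k\|_\infty^2\le\|f_k\|_2\|f_k'\|_2$ and $\|f_k\|_2^2\le\|f_k\|_1\|f_k\|_\infty$. We obtain

$$\|f_k\|_2\le2(2k+2)^{1/4},\qquad\|z^jf_k\|_2\le(2(k+j))^{j/2}\|f_k\|_2.$$

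Take $j=\lceil\delta k\rceil$ and $L^2=2(1+\delta)(k+j)$. By Cauchy–Schwarz,

$$\int_{|z|>L}|f_k|\le\sqrt{2L}\,L^{-j}\|z^jf_k\|_2\le\sqrt{2L}\,(1+\delta)^{-j/2}\|f_k\|_2\longrightarrow0.$$

With (9), this shows that $\int_{|z|>L}f\to0$.

Finally, put $\omega=(1-\delta)\pi/L$. Let $g(z)=-\omega\tan(\omega z/2)$ on $[-L,L]$, extended continuously by constants. Then $g^2+2g'$ equals $-\omega^2$ inside this interval and $\omega^2\tan^2((1-\delta)\pi/2)$ outside. Integration by parts shows that $Z+g(Z)$ has risk $1+\mathbb E_y[g^2+2g']$. So (2) yields

$$V_J(\epsilon)\le1-\omega^2+\omega^2\sec^2\!\Big(\frac{(1-\delta)\pi}2\Big)\int_{|z|>L}f=1-\frac{(1-\delta)^2\pi^2-o(1)}{2(1+\delta)^2(2+\delta)\,\ell}.$$

Letting $\delta\to0$ in the two bounds proves (a).

For part (b), write $J=[y_0-R,y_0+R]$ and $b=y_0+R$.

**Poisson upper bound.** Let $k=\lceil(1+\delta)\ell\rceil$. The predictor $Z\pm\sqrt{(k-Z)_+}$ has risk

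$$y+\mathbb E_y(k-Z)_+=k+\mathbb E_y(Z-k)_+.$$

For $y\in J$, (6) gives

$$0\le\mathbb E_y(Z-k)_+\le\mathbb E_y\binom Z{k+1}\le\frac{b^{k+1}}{(k+1)!}=\epsilon^{1+\delta+o(1)}.$$

Hence $V_J(\epsilon)\le k+\epsilon$ for small $\epsilon$.

**Poisson lower bound.** By Theorem 3.1(a) and the upper bound, it suffices to consider a bounded predictor with $\operatorname{osc}r<\epsilon$ and $\sup_Jr\le2\ell$. Put $r_0=r(y_0)$ and consider the entire function

$$F(y)=e^y(r(y)-r_0)=\sum_{z\ge0}\frac{(s(z)-r_0)y^z-2m(z)y^{z+1}+y^{z+2}}{z!}.$$

For complex $|y|\le b$,

$$|e^yr(y)|\le\sum_z2(s(z)+b^2)\frac{b^z}{z!}\le e^b\big(4r(b)+6b^2\big).$$

Thus $|F|=O(\ell)$ on the disk $|y-y_0|\le R$, and $|F|\le e^b\epsilon$ on $J$.

Now take $k=\lfloor(1-2\delta)\ell\rfloor$ and $L=(1-\delta)k$. Let $T$ map a function to its Taylor polynomial of degree $k$ at $y_0$. By Lemma A.2 and (6), uniformly for $y\in[y_0,L]$,

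$$|TF(y)|\le(k+1)(L/\rho)^k\,O(\ell^\delta)\,\epsilon^{1-\delta}\le\epsilon^{\delta+o(1)}.\tag{10}$$

Fix such a $y$, and put

$$t_z=T[y^z]=\sum_{j\le\min(k,z)}\binom zjy_0^{z-j}(y-y_0)^j.$$

All summands are nonnegative. Hence $0<t_z\le y^z$, with equality for $z\le k$, and Pascal's rule gives $t_{z+1}\le yt_z$. It follows that

$$s(z)t_z-2m(z)t_{z+1}+t_{z+2}\ \ge\ \begin{cases}(m(z)-y)^2y^z,&z\le k-2,\\[2pt]-t_{z+1}^2/t_z\ \ge\ -y^{z+2},&z\ge k-1.\end{cases}$$

Apply $T$ term by term to the locally uniformly convergent series for $F$, and use $\sum_zt_z/z!\le e^y$. This gives

$$\mathbb E_y\big[(m(Z)-y)^2\mathbf 1\{Z\le k-2\}\big]\le r_0+y^2\,\mathbb P_y(Z\ge k-1)+|TF(y)|.$$

Let $\bar m$ be $m$ clipped to $[0,L]$. By (10) and the Chernoff bound,

$$\sup_{y\in[y_0,L]}\mathbb E_y(\bar m(Z)-y)^2\le r_0+2L^2\,\mathbb P_L(Z\ge k-1)+o(1)=r_0+o(1).$$

The van Trees inequality (Gill and Levit, 1995) applies to a smooth prior density that vanishes at the endpoints of an interval. It bounds the Bayes risk below by $1/(\mathbb EI(Y)+I_{\rm prior})$, where $I$ denotes Fisher information. Here $I(y)=1/y$. The squared-cosine prior on $[(1-\delta)L,L]$ has $I_{\rm prior}=4\pi^2/(\delta L)^2$. Therefore

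$$r_0+o(1)\ge\Big(\frac1{(1-\delta)L}+\frac{4\pi^2}{\delta^2L^2}\Big)^{-1}=\big((1-\delta)^2(1-2\delta)-o(1)\big)\ell.$$

Letting $\delta\to0$ in the two bounds proves (b). ∎

### A.5 Proof of Corollary 4.1

The middle column comes from predicting the midpoint of $J$, or from predicting $Z/n$. For the last column, note that a predictor with constant risk $c$ gives $V_J(0+)\le V_J(0)\le c$.

The first two rows follow from Theorem 3.3 and, in the Gaussian case, from the predictor $Z$.

With equal difficulties, $Z$ is binomial. The predictor $(Z+\sqrt n/2)/(n+\sqrt n)$ has constant risk $1/(4(1+\sqrt n)^2)$. It is Bayes for a beta prior, and hence minimax on $(0,1)$ (Hodges and Lehmann, 1950). Theorem 3.2 gives the third row.

For the last row, output $3/4$ with probability $Z/n$ and $1/4$ otherwise. The risk is

$$y(3/4-y)^2+(1-y)(1/4-y)^2=1/16.$$

It remains to show that $c=V_J(0+)$ is at least $1/16$. Put $t=e^\theta$ and

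$$G(t)=\prod_{i=1}^n(1+e^{-b_i}t)=\sum_{j=0}^nw_jt^j,\qquad N(t)=\frac{tG'(t)}n.$$

Then $\nu=\sum_jw_j\delta_j$ with all $w_j>0$, and $y=N/G$. Take $m,W$ from Lemma A.1, and set

$$s_j=m(j)^2+W(\{j\})/w_j,\qquad Q=\sum_jw_jm(j)t^j,\qquad S=\sum_jw_js_jt^j.$$

Multiplying (4) by $G^2$ gives the polynomial identity

$$N(2Q-N)=G(S-cG).$$

Since the difficulties are distinct, $G$ has simple nonzero roots and is coprime to $N$. So $G$ divides $2Q-N$, whose degree is at most $n$. Hence $2Q-N=2\lambda G$ for a real constant $\lambda$, and $S=cG+2\lambda N$.

Comparing coefficients gives $m(j)=\lambda+j/(2n)$ and $s_j=c+2\lambda j/n$. The condition $s_j\ge m(j)^2$ becomes $c\ge(j/(2n)-\lambda)^2$. Taking $j=0$ and $j=n$ yields

$$c\ge\max\{\lambda^2,(1/2-\lambda)^2\}\ge1/16.\qquad∎$$
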